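\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Asymptotics of Generative Semi-Supervised Learning\\ from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative semi-supervised learning fits a joint model of inputs and labels to partly labeled data. Dillon, Balasubramanian and Lebanon showed that the resulting estimator is consistent and asymptotically normal, with a variance determined by the labeling policy. We give a self-contained proof, covering classification and structured prediction together, in which consistency, the rate and the limit law all follow from one scalar inequality. It uses no score equation, no Hessian at an estimated parameter and no inverse of a random matrix. Examples show that the regularity conditions left implicit in the original statement cannot be omitted.
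\end{abstract}

\section{Introduction}
In semi-supervised learning (SSL) only part of the training data carries labels. The generative approach sums the missing labels out of a joint model $p_\theta(X,Y)$ and maximizes the likelihood of what remains. Since labels have a price, one wants to know how the error of this estimator depends on which labels are bought.

The main theorem of Dillon, Balasubramanian and Lebanon \cite{DBL} gives the answer for large samples: $\sqrt n(\hat\theta_n-\theta_0)$ tends to $N(0,\Sigma^{-1})$, where $\Sigma$ is the Fisher information averaged over the labeling policy. It is their Proposition~2 for classification and their Proposition~4 for structured prediction, and it rests on consistency results proved beforehand (their Propositions 1 and 3). We revisit its proof through three questions.

\medskip
\noindent\emph{Q1: Consistency.} Can the estimation error be bounded at the correct rate directly, without first showing that it tends to zero?

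\noindent\emph{Q2: Accuracy.} Does the same computation give the limit law, for every labeling policy?

\noindent\emph{Q3: Regularity.} Can the conditions used tacitly in the original proof be dropped?
\medskip

The answers are yes, yes and no. The method is to subtract from the log-likelihood ratio its linear term and to divide by $\|\theta-\theta_0\|^2$. In polar coordinates this quotient is continuous on a compact set that covers the entire parameter space. Its mean never vanishes: away from $\theta_0$ because of identifiability, and at $\theta_0$ because $\Sigma$ is invertible. One law of large numbers therefore controls the likelihood globally and locally at once, and one comparison of two likelihood values finishes the proof.

The whole argument is Lemma~\ref{lem:ulln} and Propositions~\ref{prop:cons} and~\ref{prop:acc}. The only limit theorems of probability that it quotes are the ordinary strong law, the central limit theorem and Slutsky's lemma. It also gives an almost sure expansion of the estimator, and it does not need the convexity of the parameter set assumed in \cite{DBL}.

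\section{Related Work}
Castelli and Cover \cite{CC} compared the value of labeled and unlabeled samples in mixture models, and Nigam et al.\ \cite{Nigam} applied likelihood-based SSL to text. Zhang and Oles \cite{ZO} split the Fisher information into a labeled and an unlabeled part. The extension to general labeling policies is due to \cite{DBL}. Mey and Loog \cite{ML} survey the theory.

With all labels observed, the theorem is the classical one on maximum likelihood, so the proofs to compare with are the classical ones. The shortest we know combines the consistency argument of Wald \cite{Wald} with the expansion of the score equation of Cram\'er \cite{Cramer}; see \cite[Chapters 16--18]{Ferguson} and \cite{NM}. This route is taken in \cite{DBL} and remains standard \cite{BD}. It needs a second uniform law of large numbers to handle the Hessian at a random point, a step singled out in Coretto's recent formalization study \cite{Coretto}. Kuchibhotla \cite{Kuchibhotla} avoids a preliminary consistency proof by a fixed point argument. Without concavity, however, that argument locates a root near $\theta_0$ rather than the global maximizer.

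A second route compares likelihood values \cite{Chernoff,Pollard,Sherman}; see also \cite[Theorem 5.23]{vdV}. It proves consistency, then the rate, then the limit law. We borrow two ideas from it: normalizing a Taylor remainder, and completing the square after a comparison with the maximizer of the limiting quadratic. Polar coordinates and more general blow-ups of a likelihood are familiar from work on singular models by Dacunha-Castelle and Gassiat \cite{DG} and Watanabe \cite{Watanabe}. Lemma~\ref{lem:ulln} and its proof are classical \cite{Jennrich}.

What we have not found in earlier work is the use of that lemma on the normalized remainder over the whole parameter set, which merges the three stages into inequality \eqref{eq:key}.

\section{Stochastic SSL Estimators}\label{sec:setup}
Let $\Theta\subset\R^r$ be compact, and let the pairs $(X^{(i)},Y^{(i)})$ be iid from $p_{\theta_0}$, where $\theta_0\in\Theta$. The length $m$ of the label sequence $Y$ is observed, and its distribution $q$ does not depend on $\theta$. Independently of the data, a labeling policy draws for each sample an index $J$, equal to $j\in\{1,\ldots,k\}$ with probability $\lambda_j$, and reveals the labels at the positions $S_J^m\subset\{1,\ldots,m\}$. Classification is the case $m=1$, $k=2$, where the label is revealed with probability $\lambda$ and hidden otherwise. Put
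\[
V_{jm}(\theta)=\log p_\theta(\{Y_i:i\in S_j^m\},X).
\]
Only pairs with $\lambda_jq(m)>0$ matter. As in \cite{DBL}, the $V_{jm}$ are finite and continuous in $\theta$.

The learner sees iid copies $W^{(i)}$ of the record $W=(J,m,X,(Y_i)_{i\in S_J^m})$, whose density is $\lambda_J\exp V_{Jm}(\theta)$. The SSL estimator $\hat\theta_n$ is any measurable maximizer over $\Theta$ of
\[
\ell_n(\theta)=\frac1n\sum_{i=1}^n f(\theta,W^{(i)}),\qquad f(\theta,W)=V_{Jm}(\theta)-V_{Jm}(\theta_0).
\]
This is the criterion of \cite{DBL}, shifted and scaled. All expectations are taken under $\theta_0$.

\begin{defn}
The model and policy are \emph{identifiable} if no $\theta\ne\theta_0$ gives $W$ the same distribution as $\theta_0$ does.
\end{defn}

This is the property that the identifiability assumptions of \cite{DBL} serve to guarantee. In classification it holds whenever $\lambda>0$ and the joint model is identifiable. Since $f$ is the log-likelihood ratio of $W$, Jensen's inequality then gives
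\begin{equation}\label{eq:kl}
D(\theta):=-\E f(\theta,W)>0\qquad\text{for }\theta\neq\theta_0 .
\end{equation}
The information matrix of the policy is
\begin{equation}\label{eq:sigma}
\Sigma=\sum_m q(m)\sum_{j=1}^k\lambda_j\Var\big(\nabla V_{jm}(\theta_0)\mid m\big).
\end{equation}
We assume identifiability and the following regularity conditions.
\begin{itemize}
\item[(C1)] For every $\delta>0$, $|f(\theta,W)|$ has an integrable bound $K_\delta(W)$ on $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\delta\}$.
\item[(C2)] $\Theta$ contains a ball centered at $\theta_0$ on which $f(\cdot,W)$ is $C^2$ and $\|\nabla^2f(\theta,W)\|$ has an integrable bound $K(W)$.
\item[(C3)] At $\theta_0$ we have $\E(\nabla V_{jm}\mid m)=0$ and $\E(-\nabla^2V_{jm}\mid m)=\Var(\nabla V_{jm}\mid m)$. The matrix $\Sigma$ is finite and invertible.
\end{itemize}
The statements in \cite{DBL} say only that the model is smooth, but the proofs use all three conditions. They use (C1) in citing the uniform strong law, (C2) in setting the gradient to zero and passing to the limit in the Hessian, and (C3) explicitly. Section~\ref{sec:A3} shows that the theorem is false without them. If the sample space is finite and $p_\theta$ is positive and $C^2$, they require only that $\theta_0$ be interior and $\Sigma$ invertible.

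Write $s=\nabla f(\theta_0,W)$ and $H=-\nabla^2f(\theta_0,W)$, and let $\bar s_n$ be the sample mean of $s$. Conditioning on $(J,m)$ turns (C3) into
\begin{equation}\label{eq:moments}
\E s=0,\qquad \E H=\Sigma,\qquad \Var\, s=\Sigma .
\end{equation}
The labeling policy plays no further role. We need one standard tool, which we prove in full.

\begin{lem}\label{lem:ulln}
Let $T$ be a compact metric space. Let $g(\tau,W)$ be real valued, continuous in $\tau\in T$, measurable in $W$, and bounded in absolute value by an integrable function of $W$. Then $G(\tau)=\E g(\tau,W)$ is continuous, and with probability 1 the averages $G_n(\tau)=\frac1n\sum_ig(\tau,W^{(i)})$ converge to $G$ uniformly.
\end{lem}
\begin{proof}
Let $\omega_\eta(W)$ be the supremum of $|g(\tau,W)-g(\tau',W)|$ over pairs at distance at most $\eta$. It is measurable because countably many pairs suffice. By uniform continuity and dominated convergence, $\E\omega_\eta\to0$ as $\eta\to0$, so $G$ is continuous. For a finite $\eta$-net $F\subset T$ the strong law gives, with probability 1,
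\[
\sup_T|G_n-G|\le\max_F|G_n-G|+\frac1n\sum_{i=1}^n\omega_\eta(W^{(i)})+\E\omega_\eta\longrightarrow2\E\omega_\eta .
\]
Let $\eta\to0$ along a sequence.
\end{proof}

\section{A1: Consistency}\label{sec:A1}
We bound the estimation error by a multiple of the mean score, which gives consistency and the rate together.

\begin{prop}\label{prop:cons}
Assume identifiability and (C1)--(C3). There is a constant $C$ such that, with probability 1, $\|\hat\theta_n-\theta_0\|\le C\|\bar s_n\|$ for all large $n$. In particular $\hat\theta_n\to\theta_0$ with probability 1.
\end{prop}
\begin{proof}
The change of parameter $\theta\mapsto\Sigma^{1/2}(\theta-\theta_0)$ preserves the assumptions, so we may take $\theta_0=0$ and $\Sigma=I$. On the compact set $T=\{(\rho,v):\rho\ge0,\ \|v\|=1,\ \rho v\in\Theta\}$ define
\[
g(\rho,v,W)=\frac{2}{\rho^2}\big(\rho\,v^\top s-f(\rho v,W)\big)\quad(\rho>0),\qquad g(0,v,W)=v^\top Hv .
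\]
Let $\delta$ be the radius of the ball in (C2). By Taylor's theorem $g$ is continuous on $T$, and $|g|\le K$ for $\rho<\delta$. For $\rho\ge\delta$ we have $|g|\le2\|s\|/\delta+2K_\delta/\delta^2$. Thus Lemma~\ref{lem:ulln} applies. By \eqref{eq:kl} and \eqref{eq:moments}, the continuous function $G$ equals $2D(\rho v)/\rho^2>0$ for $\rho>0$ and equals $1$ for $\rho=0$. Fix a constant $c$ with $0<c<\min_TG$.

Write $G_n(\theta)$ for the value of $G_n$ at the polar coordinates of $\theta$, with any $v$ if $\theta=0$. By the definition of $g$,
\begin{equation}\label{eq:exact}
2\ell_n(\theta)=2\theta^\top\bar s_n-G_n(\theta)\|\theta\|^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
Work on the event of probability 1 where $\bar s_n\to0$ and $G_n\to G$ uniformly. On it,
\begin{equation}\label{eq:one}
G_n(\theta_n)\to1\qquad\text{for every sequence }\theta_n\to0 ,
\end{equation}
and for large $n$ we have $\bar s_n\in\Theta$, $a_n:=G_n(\hat\theta_n)\ge c$ and $b_n:=G_n(\bar s_n)\le2$. Now \eqref{eq:exact} and $\ell_n(\hat\theta_n)\ge\ell_n(\bar s_n)$ give
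\begin{equation}\label{eq:key}
\boxed{\ \|a_n\hat\theta_n-\bar s_n\|^2=\|\bar s_n\|^2-2a_n\ell_n(\hat\theta_n)\le\big(1-a_n(2-b_n)\big)\|\bar s_n\|^2 .\ }
\end{equation}
The right side is at most $\|\bar s_n\|^2$, so $\|\hat\theta_n\|\le2\|\bar s_n\|/c$.
\end{proof}

Propositions 1 and 3 of \cite{DBL} assert consistency even where (C2) and (C3) fail. We do not need this, but it follows from the same lemma by Wald's argument. Under (C1), the maximum of $\ell_n$ over $\{\|\theta-\theta_0\|\ge\delta\}$ tends to the maximum of $-D$ there, which is negative. Since $\ell_n(\hat\theta_n)\ge\ell_n(\theta_0)=0$, the estimator eventually avoids that set.

\section{A2: Accuracy}\label{sec:A2}
The main theorem follows by reading \eqref{eq:key} a second time.

\begin{prop}\label{prop:acc}
Assume identifiability and (C1)--(C3), and let $\Sigma$ be given by \eqref{eq:sigma}. Then
\[
\hat\theta_n-\theta_0=\Sigma^{-1}\bar s_n+o(\|\bar s_n\|)\qquad\text{with probability 1,}
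\]
and $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to $N(0,\Sigma^{-1})$.
\end{prop}
\begin{proof}
Keep the normalization and the event of the previous proof. Both $\hat\theta_n$ and $\bar s_n$ tend to $0$, so $a_n,b_n\to1$ by \eqref{eq:one}. Then \eqref{eq:key} reads $a_n\hat\theta_n=\bar s_n+o(\|\bar s_n\|)$, and hence $\hat\theta_n=\bar s_n+o(\|\bar s_n\|)$. By \eqref{eq:moments} and the central limit theorem, $\sqrt n\,\bar s_n$ tends in distribution to $N(0,I)$. By Slutsky's lemma so does $\sqrt n\,\hat\theta_n$. Undoing the change of parameter gives both claims.
\end{proof}

For classification, \eqref{eq:sigma} becomes
\[
\Sigma=\lambda\Var\big(\nabla\log p_{\theta_0}(X,Y)\big)+(1-\lambda)\Var\big(\nabla\log p_{\theta_0}(X)\big),
\]
and we obtain Proposition 2 of \cite{DBL}. For a general policy we obtain their Proposition 4. That statement labels the right side of \eqref{eq:sigma} as $\Sigma^{-1}$, which the special case of classification shows to be a misprint.

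The table compares this proof with the two classical routes. Written economically, the score equation proof is also short, so the saving lies in the number of steps and tools more than in the number of lines.

\begin{center}
\begin{tabular}{lccc}
 & score equation & value comparison & this proof\\ \hline
uniform approximations & 2 & 2 & 1\\
appeals to the maximality of $\hat\theta_n$ & 2 & 3 & 1\\
consistency needed before the rate & yes & yes & no\\
derivatives at random points & yes & no & no\\
inversion of a random matrix & yes & no & no
\end{tabular}
\end{center}

The proof also asks less of the model than we assumed. Apart from making $\theta_0$ interior, (C1) and (C2) serve only to make $g$ continuous and dominated. For this it is enough that $f$ have a second order expansion at the single point $\theta_0$, and that $|f(\theta,W)-(\theta-\theta_0)^\top s|\le M(W)\|\theta-\theta_0\|^2$ on $\Theta$ with $\E M<\infty$. The likelihood need not be differentiable at any other point, so there may be no score equation to expand.

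\section{A3: Regularity}\label{sec:A3}
This section is not part of the proof. It shows that making (C1)--(C3) explicit repairs the statement in \cite{DBL}. Invertibility of $\Sigma$ is needed even to write the conclusion, and we treat the other requirements in turn. Each example has $\lambda=1$, $\theta_0=0$, $\Sigma=1$, a compact interval $\Theta$, and an identifiable density that is positive and $C^\infty$ in $\theta$. It therefore meets the printed hypotheses of \cite{DBL}, yet $\sqrt n\,\hat\theta_n$ does not tend to $N(0,1)$.

\paragraph{Interior point.}
Take $X$ constant, $p_\theta(y)=(1+\theta y)/2$ for $y=\pm1$, and $\Theta=[0,\frac12]$. Then $\hat\theta_n$ is never negative.

\paragraph{The two integrable bounds.}
Let $\Theta=[-\frac12,\frac12]$ and $X=(R,U_1,U_2,\ldots)$. Under $\theta_0$ let $Y,R,U_1,U_2,\ldots$ be independent, with $Y$ uniform on $\{\pm1\}$, each $U_l$ uniform on $[0,1]$, and $P(R=d)=2\cdot3^{-d}$ for $d\ge1$. Put $n_d=64^d$. Given numbers $\gamma_d\ge2$ and disjoint open intervals $I_d\subset(0,\frac12)$, choose $\lceil d\gamma_d^{n_d}\rceil$ smooth bumps $\beta_{dl}\ge0$ of height $\frac12$ with disjoint supports in $I_d$. Relative to the law under $\theta_0$, define the density
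\[
p_\theta=(1+\theta Y)\Big(1+\sum_l\beta_{Rl}(\theta)\big(\gamma_R1_{\{U_l\le1/\gamma_R\}}-1\big)\Big).
\]
The model is identifiable because $Y$ has mean $\theta$. For each observation the sum is finite and vanishes near $\theta=0$. Hence $s=Y$ and $H=1$, and (C3) holds.

Take $n=n_d$ and let $d\to\infty$. By Chebyshev's inequality the proportions of samples with $R=d$ and with $R>d$ are $(2+o_P(1))3^{-d}$ and $(1+o_P(1))3^{-d}$. With probability at least $1-e^{-d}$, some bump $\beta_{dl}$ has $U_l\le1/\gamma_d$ in all $n$ samples. At a peak $\theta^*$ of that bump,
\[
\ell_n(\theta^*)\ge-2\theta^*+(2+o_P(1))\,3^{-d}\log\frac{1+\gamma_d}2 .
\]

First let $\gamma_d=2$ and $I_d=(4^{-d-1},4^{-d})$. Then $f$ is bounded, so (C1) holds. For $|\theta|\le4^{-d-1}$ only samples with $R>d$ meet a bump, so uniformly in such $\theta$,
\[
\ell_n(\theta)\le4^{-d-1}+(1+o_P(1))\,3^{-d}\log\tfrac32 .
\]
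With probability tending to 1 this is less than $\ell_n(\theta^*)$, and then $\sqrt n\,|\hat\theta_n|>2^{d-2}$. Thus the bound in (C2) cannot be dropped.

Next let $\gamma_d=\exp(4^d)$ and shift each $I_d$ to the right by $\frac14$. For $\theta\le\frac14$ we now have $f=\log(1+\theta Y)$, so (C2) holds and $\ell_n\le\frac12$ there. But $\ell_n(\theta^*)\to\infty$ in probability. Without (C1), therefore, even consistency fails.

\paragraph{The information identity.}
Let $Y$ be constant, $\Theta=[-\frac12,\frac12]$, $p_0=\varphi$ the standard normal density, and
\[
p_\theta(x)=(1-\theta^2)\varphi(x-\theta)+\theta^2\varphi(x-\theta^{-2})\qquad(\theta\ne0).
\]
The mean is $1+\theta-\theta^3$ for $\theta\neq0$ and $0$ for $\theta=0$, so it identifies $\theta$. The second term vanishes to all orders at $\theta=0$, whence $s=X$ and $H=3$.

To check the bounds, write $f=\log(e^A+e^B)$ with $A=\log(1-\theta^2)+\theta x-\theta^2/2$ and $B=\log\theta^2+x\theta^{-2}-\theta^{-4}/2$. Setting $\alpha=e^B/(e^A+e^B)$ and differentiating in $\theta$,
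\[
f''=(1-\alpha)A''+\alpha B''+\alpha(1-\alpha)(A'-B')^2 .
\]
If $\theta^{-2}\le8|x|$, every term is $O((1+|x|)^5)$. Otherwise $\alpha\le\exp(-\theta^{-4}/4)$ and $f''$ is bounded by a constant. So (C1) and (C2) hold. Our proof uses $\Var\,s=\Sigma$ only in the central limit theorem, so running it with $\E H=3$ in place of $\Sigma$ gives $\hat\theta_n=\bar s_n/3+o(|\bar s_n|)$. The limiting variance is $1/9$ instead of $1$.

\end{document}
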